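\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathbf{e}}
\begin{document}
\title{An Axis Is Worth a Factor of $e/2$: Multi-Dimensional Fourier Transforms via One-Axis Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a directional monoidal structure with $D$ axes, each coefficient of the $D$-dimensional Discrete Fourier Transform (DFT) is computed in a single rotation block. We ask how large the block must be if only one axis is available, but the samples may be read in any order.

We show that the size needed to handle arrays of every side length is $(e/2)^{D+o(D)}$. Above this threshold, an order derived from a random lattice reaches any fixed accuracy with rotation generators, constant-factor zero padding and bounded noise gain. Below it, at large side length and subexponential gain, every order and every generator has relative error tending to $1$. We also find the exact threshold of the raster order, which is always worse. For the Hadamard and Walsh transforms of length $N$, the usual orders need blocks of size $N^{0.557\ldots}$, while the lattice order needs only $N^{0.442\ldots}$.
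\end{abstract}

\section{Introduction}
Godavarti \cite{G1} composes vector--matrix pairs by the rule $(v,A)\circ(w,B)=(v+Aw,AB)$, and extends the rule to $D$ axes by means of commuting generators. In that paper the two-dimensional DFT uses two axes, whereas the Hadamard and Walsh transforms are placed on one axis and related by a permutation. But the Hadamard transform is itself a DFT, on a $2\times\cdots\times2$ array. This suggests a question: \emph{what does it cost to replace $D$ axes by one, if we may choose the order of the samples?} We measure the cost by the size of the block that computes one coefficient, and prove that it is a factor of $e/2=1.359\ldots$ per axis. This is the constant of the entropic uncertainty principle on $\R^D$, although the problem is finite and the generators need not be diagonalizable.

\section{Background and Related Work}
\subsection{Directional Composition}
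Let $Y=\Z_q^D$, where $q\ge2$, and $N=q^D$. Write $\ex(x)=\exp(2\pi ix)$ and $\chi_a(y)=\ex(a\cdot y/q)$. Composing the vectors $x_yv$ along $D$ axes gives $\sum_y x_yR_1^{y_1}\cdots R_D^{y_D}v$. The scalar generators $R_j=\ex(a_j/q)$ therefore produce the coefficient $\sum_yx_y\chi_a(y)$ exactly. We work over $\C$, where a unimodular scalar is a real $2\times2$ rotation block. The framework is developed further, with learned frequencies, in \cite{G2}.

\subsection{Changing the Number of Axes}
When the side lengths are pairwise coprime, Good's reindexing \cite{Good} turns a multi-dimensional DFT into a one-dimensional one at no cost. It does not apply to equal sides. Our construction borrows two ideas from numerical Fourier analysis. The first is to combine a window with Poisson summation, as in nonuniform FFTs \cite{DR} and Gaussian resampling \cite{HH}. The second is to sample along a linear orbit in a torus, as in rank-one lattice methods \cite{KPV}.

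\subsection{Rearranged Characters and Additive Energy}
Hinrichs and Wenzel \cite{HW} studied how closely a rearranged Walsh system can imitate the trigonometric system. Sanders proved that no rearrangement makes the two equivalent in $L_p$ for $p\ne2$ \cite{S2}, and bounded how often an injection of $\Z_2^D$ into a group of prime order can respect addition \cite{S1}. These results obstruct good reorderings, but give no sharp rate for our problem. Shao \cite{Sh1,Sh2} used Beckner's inequality at exponent $4$, and Euclidean balls as near-extremal sets, to study additive energy in $\R^d$ and $\Z^d$; see \cite{SS} for higher energies. That is the closest work to our Theorem~\ref{thm:graph}. We need exponents near $2$, and we must extract the Euclidean dimension from an arbitrary ordering. Applying inverse sumset theorems to the Hausdorff--Young inequality is an idea found in Christ's work \cite{Ch}. To our knowledge, the question above has not been studied.

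\subsection{Results Used in the Proofs}\label{sec:tools}
Throughout, $2<r\le4$, $1/p+1/r=1$ and $B=(p^{1/p}/r^{1/r})^{1/2}<1$. Discrete groups carry counting measure and their duals carry probability measure. For finite subsets of an abelian group, put
\[
E(A,A')=\int|\widehat{1_A}\,\widehat{1_{A'}}|^2=\sum_z|A\cap(A'+z)|^2 .
\]
\begin{itemize}
\item \textbf{Beckner \cite{Be}.} For $g\in L^p(\R^k)$ and $\hat g(\xi)=\int g(x)\ex(-x\cdot\xi)\,dx$, we have $\|\hat g\|_r\le B^k\|g\|_p$. On a discrete group the same holds with constant $1$ (Hausdorff--Young).
\item \textbf{Balog--Szemer\'edi--Gowers \cite{TV}.} If $E(A,A)\ge\eta|A|^3$, then some $A'\subseteq A$ has $|A'|\ge c_\eta|A|$ and $|A'+A'|\le C_\eta|A|$.
\item \textbf{Green--Ruzsa \cite{GR}, in the proper form of Tao--Vu \cite[Theorem 1.16, Corollary 1.18]{TVJ}.} Suppose $|A+A|\le C|A|$ and $s\ge1$. Then a translate of $A$ lies in a set $H+\{\sum_{i\le k'}x_ig_i:x_i\in\Z,\ |x_i|\le n_i\}$ of size $O_{C,s}(|A|)$. Here $H$ is a finite subgroup, $k'=O_C(1)$, and the elements $h+\sum x_ig_i$ with $h\in H$ and $|x_i|\le sn_i$ are all distinct.
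\item \textbf{Siegel \cite{Si} and Rogers \cite{Ro}.} Let $\Lambda$ be a Haar-random lattice of covolume $1$ in $\R^D$, where $D\ge3$. For integrable $f$, we have $\E\sum_{z\in\Lambda\setminus0}f(z)=\int f$. Likewise $\E\sum f(z,z')=\iint f$, where the sum is over linearly independent pairs in $\Lambda$. The dual lattice $\Lambda^*$ has the same distribution as $\Lambda$.
\end{itemize}

\section{The One-Axis Model}
A \emph{realization} of \emph{width} $K$ and \emph{length} $M$ consists of:
\begin{itemize}
\item an injection $\sigma:Y\to\{0,\dots,M-1\}$, called the \emph{order};
\item for each $a\in Y$, a matrix $R_a\in\C^{K\times K}$ and vectors $u_a,v_a\in\C^K$.
\end{itemize}
Place $(x_yv_a,R_a)$ at step $\sigma(y)$ and $(0,R_a)$ at each unused step. Compose these $M$ elements and apply $u_a^T$ to the vector part. The output is
\[
\sum_yx_y\,h_a(\sigma(y)),\qquad h_a(t)=u_a^TR_a^tv_a .
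\]
Equivalently, there is one block-diagonal generator with one block per coefficient, as in the DFT construction of \cite{G1}. Without separate blocks the problem is empty, since a shift register can store the whole input. With $\E_a$ and $\E_y$ denoting uniform averages, the \emph{error} and the \emph{gain} are
\[
\mathrm{err}=\E_a\E_y|h_a(\sigma(y))-\chi_a(y)|^2,\qquad G=\frac1N\,\E_a\sum_{t=0}^{M-1}|h_a(t)|^2 .
\]
The zero output has error $1$. The gain is the response to white noise entering at every step, normalized so that the exact $D$-axis transform has gain $1$.

Some limit on the gain is needed. By Kronecker's theorem there is an $\alpha$ whose multiples approximate every $y/q$ modulo $\Z^D$. Hence $h_a(t)=\ex(t\,a\cdot\alpha)$ reaches any accuracy at width $1$ if $M$ is enormous. If $M=N$, the limit is automatic, because $\mathrm{err}\le1$ implies $G\le4$.

\section{Theorems and Proofs}
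\begin{theorem}[The Cost of an Axis]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Let $1\le b<e/2$. There is $c>0$ such that, for all $D$ and all $q\ge q_0(D,b)$, every realization of width at most $b^D$ has $\mathrm{err}\ge1-9\sqrt G\,e^{-cD}$.
\item[(ii)] Let $b>e/2$ and $\varepsilon>0$. There are integers $L,D_0$ such that, for all $D\ge D_0$ and $q\ge2$, some realization with diagonal unitary $R_a$ has width at most $b^D$, length $LN$, gain at most $L$ and error at most $\varepsilon$.
\item[(iii)] Let $b>e/2$. There are $c>0$ and $D_0$ such that, for all $D\ge D_0$ and $q\ge2$, some realization of length exactly $N$ has width at most $b^D$ and error at most $1-c$.
\end{enumerate}
\end{theorem}

For example, fix $0<\varepsilon<1$. Let $K(D)$ be the least width that achieves error at most $\varepsilon$ and gain at most $D$ for every $q$. Then (i) and (ii) give
\[
\lim_{D\to\infty}K(D)^{1/D}=e/2 .
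\]
The gain bound $D$ can be replaced by any bound that tends to infinity subexponentially. For pure permutations, with no gain hypothesis, (i) and (iii) show that $e/2$ is the threshold for keeping the error away from $1$.

\subsection{From Generators to Spectra}
For an order $\sigma$, define
\[
W(a,\theta)=\sum_y\chi_a(y)\ex(-\theta\sigma(y)),\qquad
\mathcal E_\sigma(J)=\frac1N\,\E_a\int_0^1|W|^2\,\mathbf 1\{|W|^2>N^2/J\}\,d\theta .
\]
By Parseval's identity, $0\le\mathcal E_\sigma(J)\le1$. The next result shows that this quantity controls all generators, diagonalizable or not.

\begin{proposition}\label{prop:spec}
A realization with order $\sigma$ and width $K\le J$ satisfies
\[
\mathrm{err}\ge1-2\sqrt G\,\big(3(K/J)^{1/4}+\mathcal E_\sigma(J)^{1/2}\big).
\]
Conversely, if $M=N$, then some realization with order $\sigma$ and width $K$ has error at most $1-\mathcal E_\sigma(K)$.
\end{proposition}

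\begin{proof}
Fix $a$. Put $w(\sigma(y))=\chi_a(y)$ and $w=0$ elsewhere on $\Z$, so that $\hat w=W(a,\cdot)$. Write $w=w_1+w_2$, where $\hat w_2=\hat w\,\mathbf 1\{|\hat w|>N/\sqrt J\}$. Let $h$ equal $h_a$ on $[0,M)$ and $0$ elsewhere. Set $\delta=\sqrt{K/J}$ and $\ell=\lceil\delta N\rceil\le M$.

For $f\in\ell^2(\Z)$, let $\mathcal H_f$ be the Hankel matrix $(f(i+j))$ with $0\le i\le M-\ell$ and $0\le j<\ell$. Then $\|\mathcal H_f\|_F\le\sqrt\ell\,\|f\|_2$ and $\|\mathcal H_f\|_{\rm op}\le\|\hat f\|_\infty$. Since $h(i+j)=(u_a^TR_a^i)(R_a^jv_a)$, the matrix $\mathcal H_h$ has rank at most $K$, and hence trace norm at most $\sqrt{K\ell}\,\|h\|_2$.

Each $t\in[0,M)$ occurs as $i+j$ at most $\ell$ times, and all but at most $2(\ell-1)$ of them occur exactly $\ell$ times. Therefore
\begin{align*}
\Big|\sum_th(t)\overline{w(t)}\Big|
&\le\sqrt{2(\ell-1)}\,\|h\|_2+\ell^{-1}|\operatorname{tr}\mathcal H_{w_1}^*\mathcal H_h|+\ell^{-1}|\operatorname{tr}\mathcal H_{w_2}^*\mathcal H_h|\\
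&\le\|h\|_2\Big(\sqrt{2\delta N}+N\sqrt{K/(J\ell)}+\|w_2\|_2\Big)\\
&\le\|h\|_2\big(3\sqrt{\delta N}+\|w_2\|_2\big).
\end{align*}
Divide by $N$, average over $a$ and apply Cauchy--Schwarz. The first claim follows, because $\mathrm{err}\ge1-2\operatorname{Re}\E_a\E_yh_a(\sigma(y))\overline{\chi_a(y)}$.

For the converse, let $s\in[0,1)$ and $\theta_k=(k+s)/N$ for $0\le k<N$. On $[0,N)$ we have the orthogonal expansion $w(t)=N^{-1}\sum_kW(a,\theta_k)\ex(\theta_kt)$, with $\sum_k|W(a,\theta_k)|^2=N^2$. Keep the terms with $|W|^2>N^2/K$. There are fewer than $K$ of them, and the error averaged over $s$ is $1-\mathcal E_\sigma(K)$.
\end{proof}

\subsection{The Lower Bound}
Up to the sign of $a$, the function $W$ is the Fourier transform of the graph
\[
\Gamma=\{(y,\sigma(y)):y\in Y\}\subset Y\times\Z .
\]
We show that every such graph asymptotically obeys the Hausdorff--Young inequality of $\R^D$.

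\begin{theorem}[Beckner's Constant for Graphs]\label{thm:graph}
Fix $D$ and $r$. As $q\to\infty$, uniformly over all injections $\sigma:Y\to\Z$,
\[
\|\widehat{1_\Gamma}\|_r\le(B^D+o(1))\,N^{1/p}.
\]
\end{theorem}

In the next three proofs we take an arbitrary sequence of instances along which the normalized norms converge. We may then pass to subsequences freely.

\begin{lemma}\label{lem:box}
Fix $k$. Let $Q=\Z^k\cap\prod_i[-n_i,n_i]$ and $V=\prod_in_i$. As $\min_in_i\to\infty$, uniformly over $f$ with $|f|\le1_Q$,
\[
\|\hat f\|_r\le B^k\|f\|_p+o(V^{1/p}).
\]
\end{lemma}

\begin{proof}
Suppose $V^{-1/p}\|\hat f\|_r\to\lambda$ and $V^{-1/p}\|f\|_p\to\nu$. Fix $0<\eta<1$ and let $\Sigma=\{|\hat f|\ge\eta V\}$. Since $\|\hat f\|_2^2\le3^kV$, the complement of $\Sigma$ contributes at most $3^k\eta^{r-2}V^{r-1}$ to $\|\hat f\|_r^r$.

Give the torus the metric $d(\theta,\theta')=\max_in_i\|\theta_i-\theta_i'\|_{\R/\Z}$, for which $\hat f/V$ is $O_k(1)$-Lipschitz. Each point of $\Sigma$ is thus the center of a ball of radius $c_k\eta<1/2$ and measure $(2c_k\eta)^k/V$ on which $|\hat f|\ge\eta V/2$. By Parseval's identity, a maximal $1$-separated subset of $\Sigma$ has bounded size. Along a subsequence its size is constant, and each of its pairwise distances is bounded or tends to infinity. Keep one point from each cluster. We obtain $\theta^{1},\dots,\theta^{m}$, with mutual distances tending to infinity, such that $\Sigma$ stays within a fixed distance $\rho$ of these points.

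Write $x/n=(x_i/n_i)_i$. Along a further subsequence there are weak limits
\[
\mu_j:=\frac1V\sum_xf(x)\ex(-\theta^j\cdot x)\,\delta_{x/n}\to g_j\,dx,\qquad
\frac1V\sum_x|f(x)|^p\,\delta_{x/n}\to\phi\,dx .
\]
These measures are dominated by $V^{-1}\sum_{x\in Q}\delta_{x/n}$. So the limits do have bounded densities supported in $[-1,1]^k$, masses of cubes converge, and $\int\phi=\nu^p$. Moreover, $\hat f(\theta^j+\xi/n)/V=\hat\mu_j(\xi)\to\hat g_j(\xi)$ boundedly. Integrating over $|\xi|_\infty\le\rho$ and applying Beckner's inequality gives
\begin{equation}\label{eq:clusters}
\lambda^r\le3^k\eta^{r-2}+B^{kr}\sum_j\|g_j\|_p^r .
\end{equation}

Fix a cube $U\subset\R^k$, and give $\{x\in\Z^k:x/n\in U\}$ the uniform probability measure. The map $F\mapsto(\E_xF(x)\ex(-\theta^j\cdot x))_j$ has norm at most $1$ from $L^1$ to $\ell^\infty$. By summing a geometric series, the inner product of two of these characters is $O_U(1/d(\theta^j,\theta^{j'}))=o(1)$. So the norm from $L^2$ to $\ell^2$ is at most $1+o(1)$. By Riesz--Thorin, so is the norm from $L^p$ to $\ell^r$. Taking $F=f$ and passing to the limit,
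\[
\Big(\sum_j\Big|\frac1{|U|}\int_Ug_j\Big|^r\Big)^{p/r}\le\frac1{|U|}\int_U\phi .
\]
Lebesgue differentiation gives $(\sum_j|g_j|^r)^{p/r}\le\phi$ almost everywhere. Since $r\ge p$, Minkowski's inequality yields
\[
\Big(\sum_j\|g_j\|_p^r\Big)^{1/r}\le\Big\|\Big(\sum_j|g_j|^r\Big)^{1/r}\Big\|_p\le\nu .
\]
Insert this in \eqref{eq:clusters} and let $\eta\to0$ to get $\lambda\le B^k\nu$.
\end{proof}

\begin{lemma}\label{lem:piece}
Fix $D$ and $c,C>0$, and let $q\to\infty$. If $A\subseteq\Gamma$ has $|A|\ge cN$ and $|A+A|\le CN$, then
\[
\|\widehat{1_A}\|_r^r\le B^{rD}|A|^{r-1}+o(N^{r-1}).
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. Choose $s$ and a polynomial $P$ of degree less than $s$ with $|P(x)-x^{r/2-1}|\le\eta$ on $[0,1]$. For a set $X$ of size at most $N$ in any discrete abelian group, Parseval's identity gives
\[
\Big|N^{1-r}\|\widehat{1_X}\|_r^r-N^{-1}\int|\widehat{1_X}|^2P\big(|\widehat{1_X}|^2/N^2\big)\Big|\le\eta .
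\]
The integral depends only on the numbers of solutions of $x_1+\dots+x_j=x_1'+\dots+x_j'$ in $X$, for $j\le s$. Apply the Green--Ruzsa theorem to $A$ with this $s$, and let $A'\subset H\times\Z^{k'}$ be the set of coordinates of the points of $A$. The distinctness property shows that $A$ and $A'$ have the same solution counts. Hence
\begin{equation}\label{eq:transfer}
\|\widehat{1_A}\|_r^r\le\|\widehat{1_{A'}}\|_r^r+2\eta N^{r-1}.
\end{equation}

We now use the injectivity of both projections of $\Gamma$. The finite group $H$ lies in $Y\times\{0\}$, and $\sigma$ is injective, so the points of $A$ lie in distinct cosets of $H$. Thus $|H||A|=O(N)$, and $|H|$ is bounded. After passing to a subsequence and relabeling, $k'$ is constant, $n_1,\dots,n_k\to\infty$, and the other $n_i$ are bounded. Every element of $Y$ has order dividing $q$, so the progression projects to a set of $O(q^k)$ points of $Y$. But $A$ projects to at least $cq^D$ points. Therefore $k\ge D$.

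Let $Z=H\times\Z^{k'-k}$. For $\omega\in\hat Z$ and $x\in\Z^k$, put $f_\omega(x)=\sum_{z\in Z}1_{A'}(x,z)\overline{\omega(z)}$. These functions are uniformly bounded, and are supported in a box with $V=O(N)$. Lemma~\ref{lem:box}, Minkowski's inequality and Hausdorff--Young on $Z$ give, in turn,
\begin{align*}
\|\widehat{1_{A'}}\|_r&\le B^k\big\|\,\|f_\omega(x)\|_{\ell^p(x)}\big\|_{L^r(\omega)}+o(N^{1/p})\\
&\le B^k\big\|\,\|f_\omega(x)\|_{L^r(\omega)}\big\|_{\ell^p(x)}+o(N^{1/p})
\le B^k|A|^{1/p}+o(N^{1/p}).
\end{align*}
Since $B^k\le B^D$ and $\eta$ is arbitrary, \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
For $A,A'\subseteq\Gamma$ we have $\int|\widehat{1_A}\,\widehat{1_{A'}}|\le N$. H\"older's inequality between exponents $1$ and $2$ then gives
\begin{equation}\label{eq:holder}
N^{1-r}\int|\widehat{1_A}\,\widehat{1_{A'}}|^{r/2}\le\big(E(A,A')/N^3\big)^{r/2-1}.
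\end{equation}
Fix $\eta>0$. While the remaining part of $\Gamma$ has energy above $\eta N^3$, it has at least $\eta^{1/3}N$ points, and we remove from it a set given by the Balog--Szemer\'edi--Gowers theorem. This yields a partition $\Gamma=A_0\cup\dots\cup A_m$ with $m=O_\eta(1)$ and $E(A_0,A_0)\le\eta N^3$, in which $A_1,\dots,A_m$ satisfy the hypotheses of Lemma~\ref{lem:piece}.

Pass to a subsequence along which $m$ is constant and every $E(A_i,A_j)/N^3$ converges. Suppose a limit is positive for some distinct $i,j\ge1$. Then some $X=A_i\cap(A_j+z)$ has size at least a constant times $N$. Ruzsa's triangle inequality \cite{TV} gives $|A_i-A_i|\le|A_i+A_i|^2/|A_i|=O(N)$, and also
\[
|X|\,|A_i+A_j|\le|A_i-X|\,|X+A_j|\le|A_i-A_i|\,|A_j+A_j|=O(N^2).
\]
So $A_i\cup A_j$ has a sumset of size $O(N)$, and we merge the two pieces. After boundedly many merges, $E(A_i,A_j)=o(N^3)$ for all distinct $i,j\ge1$.

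Any complex numbers $z_1,\dots,z_m$ satisfy
\[
\Big|\sum_jz_j\Big|^r\le(1+\eta)^r\sum_j|z_j|^r+C_{\eta,m}\sum_{i\ne j}|z_iz_j|^{r/2}.
\]
Indeed, the first term suffices if the second largest modulus is at most $\eta/m$ times the largest, and the second term suffices otherwise. Take $z_j=\widehat{1_{A_j}}$ and integrate. Use Lemma~\ref{lem:piece} and $\sum_j|A_j|^{r-1}\le N^{r-1}$ for the main terms, and \eqref{eq:holder} for the cross terms and for $A_0$. The result is
\[
N^{-1/p}\|\widehat{1_\Gamma}\|_r\le(1+\eta)B^D+\eta^{1/2-1/r}+o(1).
\]
Finally, let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $b<b_1<e/2$. The function
\[
\ln B^r=\tfrac12\big((r-2)\ln r-(r-1)\ln(r-1)\big)
\]
vanishes at $r=2$ and has derivative $-\frac12\ln(e/2)$ there. So we can fix $r>2$ with $\tau:=b_1^{r/2-1}B^r<1$. For $J=b_1^D$ and $q$ large, Theorem~\ref{thm:graph} gives
\[
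\mathcal E_\sigma(J)\le J^{r/2-1}N^{1-r}\|W\|_r^r\le2\tau^D .
\]
Now apply Proposition~\ref{prop:spec}, with $e^{-c}=\max\{(b/b_1)^{1/4},\tau^{1/2}\}$.
\end{proof}

\subsection{The Upper Bound}
We first build a band-limited window that is nearly constant on a set carrying a fixed share of its energy.

\begin{lemma}\label{lem:window}
Let $b_0>e/2$ and $0<\varepsilon<1$. There is $C\ge1$ such that the following holds for all large $D$. There are a real Schwartz function $\psi$ on $\R^D$ and a set $\Omega$ of positive measure such that $S=\operatorname{supp}\hat\psi$ is compact, $0\notin S$, and
\[
|\psi-1|\le\varepsilon\ \text{ on }\Omega,\qquad\|\psi\|_2^2\le C|\Omega|,\qquad|\Omega|\,|S|\le b_0^D .
\]
\end{lemma}

\begin{proof}
All constants below are independent of $D$. Fix $\lambda>1$ with $\lambda e/2<b_0$, and a real $g\in C_c^\infty(\R)$ with $\|g\|_2=1$ and $\|g'\|_2^2<(\lambda-1)/4$. Let $\omega\le(2\pi e/D)^{D/2}$ be the volume of the unit ball. In the radial variable $s=D\ln|x|$, the volume element is $\omega e^s\,ds$. Put $\varphi(x)=e^{-s/2}g(s)$. Then $\|\varphi\|_2^2=\omega$, and for large $D$,
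\[
\int|2\pi\xi|^2|\hat\varphi|^2=\|\nabla\varphi\|_2^2=D^2\omega\int e^{-2s/D}(g'-g/2)^2\,ds\le\lambda D^2\omega/4 .
\]
By Markov's inequality, $|\hat\varphi|^2$ has mass at least $(1-1/\lambda)\omega$ in the ball $|\xi|<\lambda D/(4\pi)$. This ball has volume at most $(\lambda e/2)^D/\omega$.

Let $\kappa=(1-1/\lambda)/2$. Choose a smooth radial $0\le\rho\le1$, compactly supported in this ball minus the origin, with $\int\rho|\hat\varphi|^2\ge\kappa\omega$. Define $\hat\psi_0=\rho\hat\varphi$. Then $\psi_0$ is real, $\|\psi_0\|_2^2\le\omega$ and $\int\psi_0\varphi\ge\kappa\omega$.

Let $U=\operatorname{supp}\varphi$. For some constant $C_1$ we have $|\varphi|\le C_1$ and $|U|\le C_1\omega$. The points where $|\psi_0|\notin[\delta,1/\delta]$ contribute at most $\delta(C_1^2+C_1)\omega$ to $\int\psi_0\varphi$. Fix $\delta$ so that this is at most $\kappa\omega/2$. The other points of $U$ then have measure at least $\kappa\delta\omega/(2C_1)$. By pigeonholing the values of $\psi_0$, we find a real $z$ with $|z|\ge\delta$ and a set $\Omega\subseteq U$, of measure at least a constant times $\omega$, on which $|\psi_0/z-1|\le\varepsilon$. Take $\psi=\psi_0/z$. Then $\|\psi\|_2^2\le\omega/\delta^2\le C|\Omega|$, and $|\Omega||S|\le C_1(\lambda e/2)^D\le b_0^D$ for large $D$.
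\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to obtain error $16\varepsilon$ when $\varepsilon\le1/100$. Apply Lemma~\ref{lem:window} with $e/2<b_0<b$ and $D\ge4$. Its conclusions are invariant under dilation, so we may assume that
\[
\|\psi\|_2^2=\varepsilon^2,\qquad\varepsilon^2/C\le|\Omega|\le2\varepsilon^2,\qquad|S|\le Cb_0^D/\varepsilon^2 .
\]

\emph{Step 1: interpolating the characters.} Let $\Lambda$ be a lattice of covolume $1$, and use a basis to identify $Y$ with $\Lambda/q\Lambda$. Then $\chi_a(z)=\ex(\xi_a\cdot z)$, where the $\xi_a$ represent $q^{-1}\Lambda^*/\Lambda^*$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\Phi_a(x):=\sum_{z\in\Lambda}\psi(x-z)\chi_a(z)=\sum_{\xi\in\xi_a+\Lambda^*}\hat\psi(\xi)\ex(\xi\cdot x).
\end{equation}
This is a function on the torus $T=\R^D/q\Lambda$, of volume $N$. It has at most $K_a=\#(S\cap(\xi_a+\Lambda^*))$ frequencies, and $\Phi_a(x+z)=\chi_a(z)\Phi_a(x)$ for $z\in\Lambda$. By orthogonality of characters,
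\[
I(x):=\E_a|\Phi_a(x)-\psi(x)|^2=\sum_{\substack{z,z'\in\Lambda\setminus0\\ z'-z\in q\Lambda}}\psi(x-z)\psi(x-z').
\]

\emph{Step 2: choosing the lattice.} Let $\Lambda$ be Haar-random, and write $z'=z+qz''$. The pair $z,z'$ is linearly independent exactly when $z,z''$ is. By Rogers' formula, these pairs contribute $q^{-D}(\int\psi)^2=0$ to $\E I(x)$. Every dependent pair has the form $(jv,lv)$ with $v\in\Lambda\setminus0$ and integers $j\ge1$, $l\ne0$. Siegel's formula and Cauchy--Schwarz therefore give
\[
\E I(x)\le\sum_{j,l}|jl|^{-D/2}\|\psi\|_2^2\le2\zeta(2)^2\varepsilon^2\le6\varepsilon^2 .
\]
Let $\Omega'$ be the set of $x\in\Omega$ such that $I(x)\le\varepsilon$ and $(x+\Lambda)\cap\Omega=\{x\}$. A given $x\in\Omega$ fails with probability at most $6\varepsilon+|\Omega|\le7\varepsilon$. Siegel's formula for $\Lambda^*$ shows that $\E_aK_a$ has mean $|S|$, and that
\[
P:=\frac1N\int_T\E_a|\Phi_a|^2=\frac1N\sum_{\xi\in q^{-1}\Lambda^*}|\hat\psi(\xi)|^2
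\]
has mean $\varepsilon^2$. By three applications of Markov's inequality, we can fix $\Lambda$ with
\[
|\Omega'|\ge|\Omega|/2,\qquad\E_aK_a\le4|S|,\qquad P\le4\varepsilon^2 .
\]
The $N$ sets $y+\Omega'\subset T$ are disjoint, and each has measure $|\Omega'|$. Moreover,
\begin{equation}\label{eq:cell}
\E_a|\Phi_a(x)-\chi_a(y)|^2\le2\varepsilon^2+2\varepsilon\le3\varepsilon\qquad(x\in y+\Omega').
\end{equation}

\emph{Step 3: choosing the order.} Let $L=\lceil2C/\varepsilon^3\rceil$ and $M=LN$. Choose $\alpha,\beta\in T$ independently and uniformly, and put
\[
h_a(t)=\Phi_a(\beta+t\alpha),\qquad P_t=\E_a|h_a(t)|^2\qquad(0\le t<M).
\]
By \eqref{eq:poisson}, $h_a$ is produced by the diagonal unitary generator of size $K_a$ with entries $\ex(\xi\cdot\alpha)$.

The points $\beta+t\alpha$ are uniform and pairwise independent. So the number of their visits to $y+\Omega'$ has mean $L|\Omega'|\ge1/\varepsilon$, and variance at most its mean. By Chebyshev's inequality, there is no visit with probability at most $\varepsilon$. Also, each $P_t$ has mean $P$. We can therefore fix $\alpha,\beta$ so that at most $3\varepsilon N$ of the sets are unvisited and $\sum_tP_t\le12\varepsilon^2M$.

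If $y+\Omega'$ is visited, let $\sigma(y)$ be the time of the first visit. At least $2N$ steps have $P_t\le1$, so we can assign the other $y$ to distinct unused steps of this kind. Each of those $y$ has mean square error at most $4$. By \eqref{eq:cell}, the total error is at most $3\varepsilon+12\varepsilon$. The gain is at most $12\varepsilon^2L\le L$.

Finally, replace $h_a$ by $0$ whenever $K_a>4|S|/\varepsilon$. This affects at most an $\varepsilon$ fraction of the $a$, and so adds at most $\varepsilon$ to the error. The width is now at most $4Cb_0^D/\varepsilon^3$, which is below $b^D$ for large $D$. No constant depends on $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Apply (ii) with $\varepsilon=1/4$, and put $\kappa(t,y)=\operatorname{Re}\E_ah_a(t)\overline{\chi_a(y)}$. Then $\sum_y\kappa(\sigma(y),y)\ge N/2$. By Bessel's inequality, $\sum_{t,y}\kappa(t,y)^2\le LN$.

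Divide the steps into $L$ intervals of length $N$. One of them contributes at least $N/(2L)$ to the first sum. Keep only this interval, shifting it to start at $0$ by replacing $v_a$ with $R_a^{t_0}v_a$, where $t_0$ is its first step. If it has $n>0$ unused steps, fill them with the $n$ missing samples in a uniformly random order. Their expected contribution is $n^{-1}$ times a sum of $n^2$ distinct terms $\kappa(t,y)$. By Cauchy--Schwarz, its modulus is at most $\sqrt{LN}$.

Since $N\ge2^D$, for large $D$ some filling has total at least $N/(3L)$. Multiply every $h_a$ by $s=1/(3L^2)$. The error is then at most $1-2s/(3L)+s^2L=1-1/(9L^3)$.
\end{proof}

\section{Raster Order as a Special Case}
The usual way to read an array is the raster order $\sigma(y)=\sum_{j=0}^{D-1}y_jq^j$, with $0\le y_j<q$. Its threshold can also be computed exactly.

\begin{theorem}[Raster Threshold]\label{thm:raster}
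Fix $q$, and put $b_q=q^2\exp\big(2-2\sum_{n=1}^q1/n\big)$. As $D\to\infty$, the least error of a realization with raster order, length $N$ and width at most $b^D$ tends to $0$ if $b>b_q$, and to $1$ if $1\le b<b_q$.
\end{theorem}

\begin{proof}
Let $F(x)=|q^{-1}\sum_{n=0}^{q-1}\ex(nx)|^2$. Then $\sum_{k\in\Z_q}F(x-k/q)=1$, and $|W|^2/N^2=\prod_jF(q^j\theta-a_j/q)$. Choose $\theta$ uniformly, and then choose the $a_j$ independently with probabilities $F(q^j\theta-a_j/q)$. With $Z=-\sum_j\ln F(q^j\theta-a_j/q)$, we have $\mathcal E_\sigma(J)=\Pr(Z<\ln J)$.

Given $\theta$, the variance of $Z$ is $O_q(D)$, since $x\ln^2x$ is bounded on $[0,1]$. Its mean is $\sum_j\phi(q^j\theta)$, where $\phi(x)=-\sum_k(F\ln F)(x-k/q)$. The map $\theta\mapsto q\theta$ is ergodic, so $Z/D$ tends in probability to $\int\phi=-q\int F\ln F$. To evaluate this, use
\begin{gather*}
qF(x)=\sum_{|n|<q}\Big(1-\frac{|n|}q\Big)\ex(nx),\qquad\ln|1-\ex(x)|^2=-\sum_{n\ne0}\frac{\ex(nx)}{|n|},\\
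\ln F(x)=-2\ln q+\ln|1-\ex(qx)|^2-\ln|1-\ex(x)|^2 .
\end{gather*}
These give $-q\int F\ln F=2\ln q-2\sum_{n=1}^{q-1}(1/n-1/q)=\ln b_q$.

If $b>b_q$, then $\mathcal E_\sigma(\lfloor b^D\rfloor)\to1$, and the second part of Proposition~\ref{prop:spec} applies. If $b<b_1<b_q$, then $\mathcal E_\sigma(b_1^D)\to0$, and the first part applies, since we may assume $G\le4$.
\end{proof}

The constants $b_q$ increase from $b_2=4/e=1.471\ldots$ to $e^{2-2\gamma}=2.329\ldots$, where $\gamma$ is Euler's constant. All of them exceed $e/2$, so the raster order is exponentially suboptimal at every side length.

\section{Hadamard and Walsh Transforms as a Special Case}
For $q=2$, the raster order gives Sylvester's Hadamard matrix of size $N=2^D$. The Walsh matrix is a row permutation of it, which only relabels $a$. By Theorem~\ref{thm:raster}, both have threshold width
\[
N^{2-\log_2e+o(1)}=N^{0.557\ldots}.
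\]
By Theorem~\ref{thm:main}(ii), reordering and constant-factor padding achieve any fixed accuracy at width $N^\beta$, for every
\[
\beta>\log_2e-1=0.442\ldots.
\]
The order matters even without padding. At width $\sqrt N$, the Hadamard and Walsh orders have error tending to $1$, while Theorem~\ref{thm:main}(iii) gives a permutation whose error stays bounded away from $1$.

\section{Conclusion}
We have determined the exchange rate between axes and block size for the DFT. Replacing $D$ axes by one, for arrays of every side length, costs a factor of $(e/2)^{D+o(D)}$. Rotation generators attain this rate, and no other generator or order improves it at subexponential gain.

Two refinements remain open. First, our lower bound takes $q$ large in terms of $D$, so we have not shown that $e/2$ is optimal for a fixed side length such as $q=2$. Second, without padding we have found the threshold for nontrivial approximation, but not the threshold for arbitrarily small error.

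\begin{thebibliography}{99}
\bibitem{G1} M. Godavarti, Directional non-commutative monoidal structures with interchange law via commutative generators, arXiv preprint, May 2025.
\bibitem{G2} M. Godavarti, Journey operators for structured multi-axis composition, arXiv:2607.26775.
\bibitem{Good} I. J. Good, The interaction algorithm and practical Fourier analysis, \emph{J. Roy. Statist. Soc. B} 20 (1958).
\bibitem{DR} A. Dutt and V. Rokhlin, Fast Fourier transforms for nonequispaced data, \emph{SIAM J. Sci. Comput.} 14 (1993).
\bibitem{HH} D. Harvey and J. van der Hoeven, Integer multiplication in time $O(n\log n)$, \emph{Ann. of Math.} 193 (2021).
\bibitem{KPV} L. K\"ammerer, D. Potts and T. Volkmer, Approximation of multivariate periodic functions by trigonometric polynomials based on rank-1 lattice sampling, \emph{J. Complexity} 31 (2015).
\bibitem{HW} A. Hinrichs and J. Wenzel, On the non-equivalence of rearranged Walsh and trigonometric systems in $L_p$, arXiv:math/0308091.
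\bibitem{S2} T. Sanders, On inequivalences of sequences of characters, arXiv:1901.03109.
\bibitem{S1} T. Sanders, Almost homomorphisms between the Boolean cube and groups of prime order, arXiv:1804.03192.
\bibitem{Sh1} X. Shao, Large values of the additive energy in $\R^d$ and $\Z^d$, arXiv:1308.2247.
\bibitem{Sh2} X. Shao, Additive energies of subsets of discrete cubes, arXiv:2407.06944.
\bibitem{SS} X. Shao and Y.-C. Sun, Higher additive energies on discrete cubes, arXiv:2610.07490.
\bibitem{Ch} M. Christ, A sharpened Hausdorff--Young inequality, arXiv:1406.1210.
\bibitem{Be} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}, Cambridge University Press, 2006.
\bibitem{GR} B. Green and I. Z. Ruzsa, Freiman's theorem in an arbitrary abelian group, \emph{J. London Math. Soc.} 75 (2007).
\bibitem{TVJ} T. Tao and V. Vu, John-type theorems for generalized arithmetic progressions and iterated sumsets, \emph{Adv. Math.} 219 (2008), arXiv:math/0701005.
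\bibitem{Si} C. L. Siegel, A mean value theorem in geometry of numbers, \emph{Ann. of Math.} 46 (1945).
\bibitem{Ro} C. A. Rogers, Mean values over the space of lattices, \emph{Acta Math.} 94 (1955).
\end{thebibliography}

\end{document}
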